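# An Exact Test of Missing Completely at Random: Doing Without a Complete Column

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, it is asked whether a test of Missing Completely at Random needs a completely observed variable in order to be exact without losing power. It is shown that it does not. For arbitrary missingness patterns, a randomized statistic is constructed whose null distribution is exactly $\chi^2$, for every sample size and every distribution of the data. It differs from Little's $d^2$ by $o_P(1)$ under finite variances, and by $O_P(n^{-1/2}\log n)$ under six moments, which is optimal up to the logarithm. The same construction applies to Aleksić's covariance statistic. Then, the reach of all exact tests is determined: they can detect an alternative if and only if some covariance between observed data and response indicators is nonzero. Their local power envelope is also found. Exactness costs no detectable alternative precisely when the patterns are acyclic, a condition on which complete columns have no influence.

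## 1 Introduction

The analysis of an incomplete dataset often starts with a test of whether the values are missing completely at random (MCAR). The usual choice is Little's statistic $d^2$ [3], whose $\chi^2$ calibration can be poor for skewed data. Aleksić [1] proposed a statistic $A_n$ built from covariances between the complete columns and the response indicators. It held its size much better in simulations, at the price of requiring a complete column.

A complete column has a further benefit. Under MCAR it can be permuted against the response indicators, so $A_n$ can be calibrated exactly. This fails for $d^2$, and for the extension of $A_n$ to incomplete columns [2], because the permuted statistic involves values that were never observed. Hence we ask: *can such statistics be made exact without a complete column, and what does exactness cost in power?*

Little [3] derived the exact null distribution of $d^2$ for normal data with monotone patterns. Spohn et al. [4] gave a permutation test with a finite-sample level guarantee. Berrett and Samworth [6] characterized the detectable alternatives and gave conservative, rate-optimal tests; see also [7]. Outside missing data, Romano and Wolf [8] and, by martingale methods, Martinez-Taboada and Ramdas [9, 10] combined finite-sample validity with asymptotic efficiency for means, the level being guaranteed as an inequality. We know of no earlier MCAR test for general patterns that has even finite-sample validity together with the local power of $d^2$. Here the level is attained with equality, and the tests having this property are shown to have a precise limit on their power.

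First, we fix the terminology. Then, we construct the exact statistic (Theorems 2 and 3) and show that it reproduces $A_n$ and $d^2$ (Theorem 4). Finally, we determine the power available to exact tests against fixed and local alternatives (Theorems 5 and 6).

### 1.1 *U*-statistics and exact tests

A test is a measurable function $\delta\in[0,1]$ of the $n$ observed rows, giving the probability of rejection after any auxiliary randomization is averaged out. It is *exact* of size $\alpha\in(0,1)$ if $\mathbf E\delta=\alpha$ under every MCAR distribution. Such tests are also called similar [18].

If $\delta$ is exact, the symmetrization of $\delta-\alpha$ is a bounded $U$-statistic kernel with mean zero under MCAR. Conversely, any such kernel can be scaled and shifted into an exact test. So our question also concerns the limits of the $U$-statistics-based approach of [1].

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\|\cdot\|$ for the Frobenius norm.

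### 1.2 Theoretical framework for missing data

Let $Y$ be a random vector in $\mathbb R^p$, and let the pattern $R\subseteq\{1,\dots,p\}$ be the set of its observed components. We see IID rows $O_i=(R_i,Y_{i,R_i})$, $i=1,\dots,n$, with distribution $Q$. Put $\pi_r=\mathbf P(R=r)$ and $\mathbb S=\{r:\pi_r>0\}$, and let $P_r$ be the distribution of $Y_r$ given $R=r$. The data are MCAR if $Y$ and $R$ are independent.

Following [6], $Q$ is *compatible* if all $P_r$ are marginals of one probability distribution. These are the $Q$ that MCAR can produce, and all other $Q$ are called *detectable*. We call $Q$ *pairwise consistent* if any two $P_r,P_{r'}$ have the same marginal on $r\cap r'$. This is the hypothesis tested in [5].

The family $\mathbb S$ is *acyclic* if it can be ordered so that each later pattern meets the union of its predecessors inside a single predecessor.

**Theorem 1** (Vorob'ev [14], Kellerer [15]). *Every pairwise consistent distribution with pattern family $\mathbb S$ is compatible if and only if $\mathbb S$ is acyclic.*

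A *contrast* is a triple $(S,g,h)$, where $S$ is a set of variables, $g$ is a measurable real function on $\mathbb R^S$, and $h$ is a function from patterns to $[0,1]$. Its covariance is $\mathbf{Cov}(g(Y_S),h(R)\mid R\supseteq S)$, and its *score* is

$$\psi=1\{R\supseteq S\}\,(g(Y_S)-\mu)\,(h(R)-\nu), \tag{1}$$

where $\mu$ and $\nu$ are the means of $g(Y_S)$ and $h(R)$ given $R\supseteq S$.

All contrasts with bounded $g$ have covariance zero if and only if $Q$ is pairwise consistent. The "if" part is clear. For the converse, take

$$S=r\cap r',\qquad h=\text{an affine rescaling of }\ 1\{R=r\}/\pi_r-1\{R=r'\}/\pi_{r'}. \tag{2}$$

## 2 An exact test

The estimators of covariances in [1] are exactly unbiased. In this section we turn unbiasedness into an exact null distribution. We start from a standard normal vector and let each row move it slightly, in such a way that its density changes *linearly* in that row's contribution. A contribution with mean zero then leaves the distribution unchanged, whatever its other moments are. Linear tilting of this kind is the mechanism of Eldan's stochastic localization [11], and the map below is a case of Moser's interpolation [12].

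### 2.1 A single row

Fix a dimension $f\ge1$. For $k\ge1$ and $x\in\mathbb R^f$, let

$$w_k(x)=(1+|x|^4/k)^{-1/4},\qquad b_k(x)=x\,w_k(x)-\nabla w_k(x).$$

Since $\nabla w_k=-w_k^5|x|^2x/k$ and $|x|w_k\le k^{1/4}$, we have

$$|b_k(x)|\le2\min(k^{1/4},|x|),\qquad 0\le1-w_k(x)\le\frac{|x|^4}k,\qquad |b_k(x)-x|\le\frac{2(1+|x|)^5}k. \tag{3}$$

Let $0<|\eta|\le k^{-1/4}/4$, so that $|\langle\eta,b_k\rangle|\le1/2$. Put $e=\eta/|\eta|$, and write $z\in\mathbb R^f$ as $z_\perp+z_ee$ with $z_\perp\perp e$. For $t\in[0,1]$ define

$$F_t(y)=\Phi(y)-t|\eta|\,w_k(z_\perp+ye)\,\varphi(y).$$

Then $F_t'(y)=\{1+t\langle\eta,b_k(z_\perp+ye)\rangle\}\varphi(y)>0$, so $F_t$ is a strictly increasing distribution function. Set

$$x_t=z_\perp+F_t^{-1}(\Phi(z_e))\,e,\qquad \Gamma_k(z,\eta)=x_1,\qquad\Gamma_k(z,0)=z.$$

On each line parallel to $e$, this is a quantile transformation. Hence, for $Z\sim\mathcal N(0,I)$,

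$$\Gamma_k(Z,\eta)\ \text{ has density }\ 1+\langle\eta,b_k(\cdot)\rangle\ \text{ with respect to }\mathcal N(0,I). \tag{4}$$

We also need an expansion of $\Gamma_k$. Implicit differentiation gives

$$\dot x_t=\frac{w_k(x_t)}{1+u_t}\,\eta,\qquad u_t=t\langle\eta,b_k(x_t)\rangle,\qquad x_0=z,$$

so $|x_t-z|\le2|\eta|\le1/2$. Using (3) and $|(1+u)^{-1}-1+u|\le2u^2$ for $|u|\le1/2$, we get

$$\frac{w_k(x_t)}{1+u_t}=1-t\langle\eta,z\rangle+O\big((|\eta|^2+1/k)(1+|z|)^5\big).$$

Integrating over $t$ gives, with an absolute constant $C$,

$$\big|\Gamma_k(z,\eta)-z-\eta+\tfrac12\eta\eta^Tz\big|\le C|\eta|\,(|\eta|^2+1/k)\,(1+|z|)^5. \tag{5}$$

### 2.2 A sequence of rows

Let $\mathcal F_1\supseteq\dots\supseteq\mathcal F_{n+1}$ be $\sigma$-fields, and let $\zeta_1,\dots,\zeta_n$ be random vectors in $\mathbb R^f$ such that

$$\zeta_k\text{ is }\mathcal F_k\text{-measurable},\qquad\mathbf E(\zeta_k\mid\mathcal F_{k+1})=0,\qquad|\zeta_k|\le k^{1/4}/4. \tag{6}$$

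Take $G_0\sim\mathcal N(0,I)$ independent of $\mathcal F_1$, and define

$$G_k=\Gamma_k\big(G_{k-1},\zeta_k/\sqrt k\big),\qquad k=1,\dots,n. \tag{7}$$

Suppose that $G_{k-1}$ is standard normal and independent of $\mathcal F_k$. By (4), given $\mathcal F_k$, the vector $G_k$ has density $1+\langle\zeta_k,b_k\rangle/\sqrt k$ with respect to $\mathcal N(0,I)$. The conditional expectation of this density given $\mathcal F_{k+1}$ is $1$. By induction, every $G_k$ is standard normal and independent of $\mathcal F_{k+1}$.

Next, we compare $G_n$ with the normalized sum of the $\zeta_k$. Assume that

$$\mathbf E(|\zeta_k|^2\mid\mathcal F_{k+1})\le K,\qquad \mathbf E|\zeta_k|^4\le Kk^{2\theta}, \tag{8}$$

where $\theta\in\{0,1/4\}$. By (6), for $\theta=1/4$ the second condition follows from the first. Put $\ell_n=\sum_{k\le n}k^{\theta-1}$, which has order $\log n$ or $n^{1/4}$. In this subsection, $C$ depends only on $K$ and $f$.

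Let $H_k=\sqrt{k+1}\,G_k$. From (5) and $\sqrt{k+1}-\sqrt k=1/(2\sqrt k)+O(k^{-3/2})$,

$$H_k-H_{k-1}=\zeta_k+\frac{(I-\zeta_k\zeta_k^T)G_{k-1}}{2\sqrt k}+\rho_k,\qquad|\rho_k|\le\frac Ck(1+|\zeta_k|^3)(1+|G_{k-1}|)^5. \tag{9}$$

The Cauchy–Schwarz inequality gives $\mathbf E|\zeta_k|^3\le Kk^\theta$. Since $G_{k-1}$ is independent of $\mathcal F_k$, we obtain $\sum_k\mathbf E|\rho_k|\le C\ell_n$.

For the middle term, write $I-\zeta_k\zeta_k^T=(I-V_k)+M_k$, where

$$V_k=\mathbf E(\zeta_k\zeta_k^T\mid\mathcal F_{k+1}),\qquad M_k=V_k-\zeta_k\zeta_k^T.$$

By the same independence, the terms with $I-V_k$ contribute at most $C\sum_kk^{-1/2}\mathbf E\|V_k-I\|$ in $L^1$.

The terms with $M_k$ are summed by parts. Put $N_j=\sum_{k=j+1}^nM_k/k$ and $\rho_j'=H_j-H_{j-1}-\zeta_j$. Then

$$\sum_{k=1}^n\frac{M_kG_{k-1}}{\sqrt k}=\sum_{k=1}^n\frac{M_kH_{k-1}}k=N_0G_0+\sum_{j=1}^{n-1}N_j\zeta_j+\sum_{j=1}^{n-1}N_j\rho_j'.$$

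The matrix $N_j$ is $\mathcal F_{j+1}$-measurable and the $M_k$ are orthogonal, so $\mathbf E\|N_j\|^2\le C(j+1)^{2\theta-1}$. In particular, $\mathbf E|N_0G_0|\le C$. The vectors $N_j\zeta_j$ are also orthogonal, so

$$\mathbf E\Big|\sum_jN_j\zeta_j\Big|\le\Big(K\sum_j\mathbf E\|N_j\|^2\Big)^{1/2}\le C\ell_n.$$

Finally, (9) and $|\zeta_j|\le\sqrt j$ give $|\rho_j'|\le Cj^{-1/2}(1+|\zeta_j|^2)(1+|G_{j-1}|)^5$. Conditioning first on $\mathcal F_j$ and then on $\mathcal F_{j+1}$,

$$\mathbf E|N_j\rho_j'|\le Cj^{-1/2}\,\mathbf E\|N_j\|\le Cj^{\theta-1}.$$

Summing (9) over $k$, we obtain the following theorem.

**Theorem 2.** *Under (6), the vector $G_n$ is exactly $\mathcal N(0,I)$ and is independent of $\mathcal F_{n+1}$. If (8) holds as well, then*

$$\mathbf E\Big|\sqrt{n+1}\,G_n-\sum_{k=1}^n\zeta_k\Big|\le C\Big(\ell_n+\sum_{k=1}^n\frac{\mathbf E\|V_k-I\|}{\sqrt k}\Big).$$

The resulting rate $n^{-1/2}\log n$ is familiar from the martingale central limit theorem [13]. The point here is that $G_n$ is computed from the $\zeta_k$ with no knowledge of their distribution.

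### 2.3 The general case

Take contrasts $(S_j,g_j,h_j)$, $j=1,\dots,f$. Let $\psi,\mu,\nu$ now denote the vectors of the quantities in (1), and let $\Omega=\mathbf E\psi\psi^T$. We use the following estimates for row $k$, with empty averages set to zero.

- The plug-in estimates $\hat\mu_k$ and $\hat\Omega_k$ are computed from rows $k+1,\dots,n$.
- The plug-in estimate $\hat\nu_k$ is computed from $\hat\pi_k$, the empirical distribution of $R_1,\dots,R_k$.

If $\hat\Omega_k$ is singular, put $W_k=0$ and $\zeta_k=0$. Otherwise put $W_k=\hat\Omega_k^{-1/2}$, $\tau_k=k^{1/4}/(4\sqrt f\,\|W_k\|)$, and

$$\zeta_k=W_k\Big(1\{R_k\supseteq S_j\}\,\big[g_j(Y_{k,S_j})-\hat\mu_{kj}\big]_{\tau_k}\big(h_j(R_k)-\hat\nu_{kj}\big)\Big)_{j\le f},$$

where $[x]_\tau$ is $x$ clipped to $[-\tau,\tau]$. Run the recursion (7), and take as the test statistic

$$B_n=|G_n|^2.$$

**Exactness.** Let $\mathcal F_k$ be generated by the pattern counts of the whole sample and by $O_k,\dots,O_n$. Then $\hat\pi_k,\hat\nu_k,\hat\mu_k,\hat\Omega_k$ are $\mathcal F_{k+1}$-measurable. Under MCAR, the full vector $Y_k$ is independent of $(R_k,\mathcal F_{k+1})$. By exchangeability, $R_k$ has distribution $\hat\pi_k$ given $\mathcal F_{k+1}$. Since

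$$\sum_{r\supseteq S_j}\hat\pi_k(r)\,\big(h_j(r)-\hat\nu_{kj}\big)=0,$$

we have $\mathbf E(\zeta_k\mid\mathcal F_{k+1})=0$, regardless of the clipping and of the errors in $\hat\mu_k$ and $\hat\Omega_k$. The choice of $\tau_k$ gives the bound in (6). So Theorem 2 applies. The argument is conditional on the pattern counts, and hence the list of contrasts may depend on them.

**Approximation.** Now fix the list. Assume MCAR, $\mathbf Eg_j(Y_{S_j})^2<\infty$ for all $j$, and that $\Omega$ is nonsingular. Let $\psi_k$ be the score of row $k$, and put

$$\xi_k=\Omega^{-1/2}\psi_k,\qquad U_k=\sum_j|g_j(Y_{k,S_j})-\mu_j|.$$

Note that $U_k$ is independent of $\mathcal F_{k+1}$, and that $\mathbf E(\xi_k\mid\mathcal F_{k+1})=0$.

Read from the last row backwards, the numbers $|\hat\mu_k|+\|W_k\|$ are the initial terms of an almost surely convergent sequence whose distribution does not depend on $n$. Their maximum is therefore $O_P(1)$. So we may fix $L>|\mu|+\|\Omega^{-1/2}\|+1$ and replace $\zeta_k$ by

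$$\zeta_k\,1\{|\hat\mu_k|+\|W_k\|\le L\}.$$

This preserves (6), and for large $L$ it changes $G_n$ with a probability that is arbitrarily small, uniformly in $n$. Constants may now depend on $L$ and on the distribution. After the replacement, $|\zeta_k|\le C(1+U_k)$. Thus (8) holds with $\theta=1/4$, and with $\theta=0$ if $\mathbf EU_1^4<\infty$.

Let $\Delta_k=\min\{1,\,|\hat\pi_k-\pi|+|\hat\mu_k-\mu|+\|\hat\Omega_k-\Omega\|\}$. We claim that, for some $c>0$,

$$|\zeta_k-\xi_k|\le C\Delta_k(1+U_k)+C\,(U_k-ck^{1/4})_+. \tag{10}$$

If $\Delta_k$ is below a small constant, then the indicator above equals one, $\|W_k-\Omega^{-1/2}\|+|\hat\nu_k-\nu|\le C\Delta_k$, and $\tau_k\ge ck^{1/4}$. In that case (10) follows from $|[x]_\tau-y|\le|x-y|+(|y|-\tau)_+$. Otherwise it follows from $|\zeta_k|+|\xi_k|\le C(1+U_k)$.

Put $\varepsilon_k^2=\mathbf E\Delta_k^2+\mathbf E(U_k-ck^{1/4})_+^2$. By (10) and orthogonality,

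$$\mathbf E\Big|\sum_k(\zeta_k-\xi_k)\Big|^2\le C\sum_k\varepsilon_k^2.$$

Moreover,

$$\mathbf E(\xi_k\xi_k^T\mid\mathcal F_{k+1})=\sum_r\hat\pi_k(r)\,\mathbf E(\xi_1\xi_1^T\mid R_1=r)=I+O(\Delta_k),$$

so (10) and the Cauchy–Schwarz inequality give $\mathbf E\|V_k-I\|\le C\varepsilon_k$. Theorem 2 yields

$$\mathbf E\Big|\sqrt{n+1}\,G_n-\sum_k\xi_k\Big|\le C\Big(\ell_n+\sum_k\frac{\varepsilon_k}{\sqrt k}+\Big(\sum_k\varepsilon_k^2\Big)^{1/2}\Big). \tag{11}$$

The estimate $\hat\pi_k$ is a mean of $k$ IID vectors. The pair $(\hat\mu_k,\hat\Omega_k)$ is a function, smooth near the true value, of a mean of $n-k$ IID vectors whose entries are at most quadratic in the $g_j$. Hence $\varepsilon_k\le a_k+a_{n-k+1}$ for a sequence $a_k\to0$, and the right side of (11) is $o(\sqrt n)$.

If $\mathbf EU_1^6<\infty$, we may take $a_k=Ck^{-1/2}$, by the variance bound for these means and by $\mathbf E(U_1-\tau)_+^2\le\mathbf EU_1^6/\tau^4$. Since $\sum_k\{k(n-k+1)\}^{-1/2}$ is bounded, the right side of (11) is then $O(\log n)$. We have proved the following.

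**Theorem 3.** *Let the data be MCAR.*

*(a) For every $n$, every distribution of $Y$ and every distribution of the patterns, $G_n\sim\mathcal N(0,I)$ and $B_n\sim\chi^2_f$, conditionally on the pattern counts.*

*(b) For a fixed list of contrasts with square-integrable $g_j(Y_{S_j})$ and nonsingular $\Omega$,*

$$G_n=n^{-1/2}\sum_{k=1}^n\xi_k+o_P(1),\qquad B_n=n\,\bar\psi^T\Omega^{-1}\bar\psi+o_P(1),$$

*where $\bar\psi=n^{-1}\sum_k\psi_k$. If the $g_j(Y_{S_j})$ have finite sixth moments, both remainders are $O_P(n^{-1/2}\log n)$.*

**Remark 1.** The statistic depends on $G_0$ and on the order of the rows, and by (b) this dependence vanishes in the limit. Given the $\zeta_k$, computing it requires solving one scalar monotone equation per row.

## 3 A note on the special cases $A_n$ and $d^2$

Assume MCAR and finite variances. For $A_n$, take $S=\{u\}$, $g(y)=y$ and $h(r)=1\{v\in r\}$, where $u$ runs over the complete variables and $v$ over the incomplete ones. Then $\Omega$ is the Kronecker product of the covariance matrices of the complete variables and of the response indicators. We assume that both are nonsingular, as the definition of $A_n$ requires.

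The vector of sample covariances is $\bar\psi+O_P(1/n)$, and $A_n$ is $n$ times its quadratic form in the inverse of the sample version of $\Omega$. Hence

$$A_n=n\,\bar\psi^T\Omega^{-1}\bar\psi+o_P(1),$$

with remainder $O_P(n^{-1/2})$ under four moments. Letting $u$ be any variable other than $v$ gives the contrasts of [2].

For $d^2$, assume that every variable belongs to some $r\in\mathbb S$, and that each $\Sigma_r=\mathbf{Cov}(Y_r)$ is nonsingular. With pattern counts $n_r$ and pattern means $\bar Y_r$,

$$d^2=\min_{a\in\mathbb R^p}\sum_rn_r(\bar Y_r-a_r)^T\hat\Sigma_r^{-1}(\bar Y_r-a_r).$$

Little uses normal maximum likelihood estimates, for which the estimated mean is the minimizer. We allow any consistent estimates $\hat\Sigma_r$.

For each variable $u$, discard one of the observed patterns containing $u$. For each remaining pattern $r\ni u$, take the contrast with $S=\{u\}$, $g(y)=y$ and $h=1\{R=r\}$. This gives $f=\sum_r|r|-p$ contrasts, which is Little's number of degrees of freedom. (If the list is empty, we reject with probability $\alpha$.) With probability tending to one the observed patterns form $\mathbb S$, so Theorem 3(b) applies.

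Stack the vectors $\bar Y_r-\mathbf EY_r$ into $m=(m_{r,u})$, and define a matrix $J$, with rows indexed by the retained pairs $(r,u)$, by

$$(Jm)_{r,u}=\pi_r\Big(m_{r,u}-\frac{\sum_{r'\ni u}\pi_{r'}m_{r',u}}{\sum_{r'\ni u}\pi_{r'}}\Big).$$

Its kernel consists of the vectors with $m_{r,u}=a_u$ for some $a\in\mathbb R^p$, so $J$ has full row rank. Let $\hat D$ be block diagonal with blocks $n\hat\Sigma_r/n_r$. Then

$$d^2=n\min_{x:\,Jx=Jm}x^T\hat D^{-1}x=n\,(Jm)^T(J\hat DJ^T)^{-1}Jm.$$

Now $m=\bar v+O_P(1/n)$, where $v_i$ has entries $1\{R_i=r\}(Y_{i,u}-\mathbf EY_u)/\pi_r$. The covariance matrix $D$ of $v_i$ is block diagonal with blocks $\Sigma_r/\pi_r$, and direct substitution gives $Jv_i=\psi_i$. Thus $\Omega=JDJ^T$ is nonsingular, and

$$d^2=n\,\bar\psi^T\Omega^{-1}\bar\psi+o_P(1).$$

The remainder is $O_P(n^{-1/2})$ if the $\hat\Sigma_r$ are $\sqrt n$-consistent.

It remains to see how small the difference between an exact statistic and $A_n$ or $d^2$ can be. Let $X$ be a complete Bernoulli variable, accompanied by one independent standard normal variable with response indicator $I$. Here $A_n=d^2$ by [1]. Let $B$ be any statistic, possibly randomized, that is $\chi_1^2$ under every MCAR distribution.

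The pair $(\sum X_i,\sum I_i)$ is complete and sufficient for the two Bernoulli parameters, so $B$ is $\chi^2_1$ conditionally on it. Given this pair,

$$\sqrt{A_n}=\frac{|\sum X_iI_i-n\bar X\bar I|}{\sqrt{n\bar X(1-\bar X)\bar I(1-\bar I)}}$$

is the absolute value of a point of a fixed lattice with span at least $4/\sqrt n$. The sum of $\varphi$ over any such lattice is at most $\sqrt n/4+\varphi(0)$. Therefore

$$\mathbf P\big(|\sqrt B-\sqrt{A_n}|\le\varepsilon/\sqrt n\big)\le\frac{4\varepsilon}{\sqrt n}\Big(\frac{\sqrt n}4+\varphi(0)\Big)\le3\varepsilon.$$

Since $|\sqrt B-\sqrt{A_n}|\le|B-A_n|/\sqrt B$, the difference $B-A_n$ is not $o_P(n^{-1/2})$. Together with Theorem 3, this proves the next theorem.

**Theorem 4.** *Under the assumptions of this section, the exact statistics built from the two lists satisfy $B_n=A_n+o_P(1)$ and $B_n=d^2+o_P(1)$, respectively. Hence they have the same limiting power as $A_n$ and $d^2$ against all contiguous alternatives. With six moments and $\sqrt n$-consistent covariance estimates, the differences are $O_P(n^{-1/2}\log n)$. No exactly $\chi^2$-distributed statistic achieves $o_P(n^{-1/2})$ in general.*

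## 4 Power study

We now ask whether an exact test could do better by using something other than covariances.

### 4.1 Fixed alternatives

Let $\pi$ be a probability vector with support $\mathbb S$. Let $(\lambda_r)_{r\in\mathbb S}$ be pairwise consistent finite *signed* measures, each of total mass one. Write $Q(\pi,(\lambda_r))$ for the signed measure on observed rows whose part on pattern $r$ is $\pi_r\lambda_r$. We claim that every exact test satisfies

$$\int\delta\,dQ(\pi,(\lambda_r))^{\otimes n}=\alpha. \tag{12}$$

First, the $\lambda_r$ are marginals of one signed measure. This fact is known (compare [16]), and its proof is short. If $S$ is contained in some pattern, let $\tilde\lambda_S$ be the common marginal on $S$, placed in $\mathbb R^p$ by setting the other coordinates to zero. For $T$ contained in some pattern, put

$$\sigma_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\tilde\lambda_S.$$

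If $u\in T\setminus r$, then the terms indexed by $S$ and $S\cup\{u\}$ cancel in the marginal of $\sigma_T$ on $r$. Also, $\sum_{T\subseteq r}\sigma_T=\tilde\lambda_r$ by Möbius inversion. So $\lambda=\sum_T\sigma_T$ has marginal $\lambda_r$ on every $r\in\mathbb S$.

Write $\lambda=(1+a)P_+-aP_-$, with $a\ge0$ and probability measures $P_\pm$. Let $Q_t$ be obtained from $\pi$ and the marginals of $(1-t)P_++tP_-$. The function $t\mapsto\int\delta\,dQ_t^{\otimes n}$ is a polynomial. It equals $\alpha$ on $[0,1]$, where $Q_t$ is an MCAR distribution. Hence it equals $\alpha$ at $t=-a$, which is (12).

Thus no exact test detects a pairwise consistent alternative. We next modify $B_n$ so that it detects all the others, in the spirit of power enhancement [17].

Let $n\ge2$, and set aside the last $2m$ rows, where $m=\lfloor\frac12\log^2n\rfloor$. Group them into pairs $(i,i')$. For patterns $r\ne r'$ and $x\in\mathbb R^p$, put $S=r\cap r'$ and

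$$K_i(r,r',x)=\big(1\{R_i=r,R_{i'}=r'\}-1\{R_i=r',R_{i'}=r\}\big)\big(1\{Y_{i,S}\le x_S\}-1\{Y_{i',S}\le x_S\}\big).$$

This function is observable. Under MCAR, exchanging $R_i$ and $R_{i'}$ preserves the joint distribution and changes the sign of the whole function $K_i$. So the sign-flip $p$-value $U$ of the statistic $\max_{r,r',x}|\sum_iK_i|$, with randomized treatment of ties, is exactly uniform [18].

For a general $Q$,

$$\mathbf EK_i(r,r',x)=2\pi_r\pi_{r'}\big(P_r(Y_S\le x_S)-P_{r'}(Y_S\le x_S)\big).$$

If $Q$ is not pairwise consistent, then for some $c>0$ the statistic exceeds $cm$ with probability tending to one. The vector $(K_i(r,r',x))_i$ takes at most $4^p(2m+1)^p$ values as $(r,r',x)$ varies. On that event, Hoeffding's inequality gives

$$U\le2\cdot4^p(2m+1)^pe^{-c^2m/2}=o(1/n).$$

Compute $B_{n-2m}$ from the remaining rows, let $F$ be the $\chi^2_f$ distribution function, and define

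$$B_n^*=F^{-1}\Big(\max\big\{F(B_{n-2m})^{n/(n-1)},\ (1-U)^n\big\}\Big).$$

If $nU\to0$ in probability, then $B_n^*\to\infty$ in probability.

Under MCAR, the two terms of the maximum are independent, with distribution functions $t^{(n-1)/n}$ and $t^{1/n}$. Hence $B_n^*\sim\chi_f^2$. The second term is the larger one with probability $1/n$, so $B_n^*=B_{n-2m}+O_P(1/n)$. Removing $2m$ rows changes the normalized sum of the $\xi_k$ by $O_P(\sqrt{m/n})=O_P(n^{-1/2}\log n)$. Using also Theorem 1, we obtain the following.

**Theorem 5.**

*(a) Every exact test of size $\alpha$ has power exactly $\alpha$, for every $n$, against every pairwise consistent distribution.*

*(b) The statistic $B_n^*$ is exactly $\chi^2_f$ under MCAR, and it has the approximation properties of $B_n$ in Theorems 3 and 4. Its power tends to one against every distribution that is not pairwise consistent, that is, whenever some bounded contrast has nonzero covariance.*

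*(c) A sequence of exact tests with power tending to one against all detectable alternatives with pattern family $\mathbb S$ exists if and only if $\mathbb S$ is acyclic.*

**Remark 2.** A family containing the complete pattern is acyclic, while adding a complete column to all patterns never changes acyclicity. So complete *rows* help, and complete *columns* do not.

For example, let exactly two of $Y_1,Y_2,Y_3$ be observed in each row. Let each of the three observed pairs be normal with unit variances and correlation $-0.9$, and add any independent complete columns. MCAR would imply $\mathbf{Var}(Y_1+Y_2+Y_3)=-2.4$, so this alternative is detectable; tests that allow the size to fall below $\alpha$ are designed for such cases in [6, 7]. Yet no exact test detects it, and every bounded $U$-statistic that is centered under MCAR remains centered.

### 4.2 Local alternatives

Fix an MCAR distribution $Q$, and let $\mathcal C\subseteq L^2(Q)$ be the closed linear span of the scores (1). For a bounded function $s$ with mean zero, consider the alternatives $dQ_n=(1+s/\sqrt n)\,dQ$. Let $s_1$ be the projection of $s$ onto $\mathcal C$, let $\sigma$ be its norm, and write

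$$s=s_1+a(R)+e,\qquad a(R)=\mathbf E(s\mid R).$$

Every score has conditional mean zero given $R$. Hence $\mathbf E(e\mid R)=0$ and $e\perp\mathcal C$. Orthogonality to the contrasts (2) says that the signed measures $\lambda_r=(1+e(r,\cdot)/\sqrt n)P_r$ are pairwise consistent.

For large $n$, apply (12) with the pattern probabilities $\pi_r(1+a(r)/\sqrt n)$. Any exact test $\delta_n$ then satisfies

$$\mathbf E_Q(\delta_n\Lambda_n')=\alpha,\qquad\Lambda_n'=\prod_{i=1}^n\Big(1+\frac{a(R_i)}{\sqrt n}\Big)\Big(1+\frac{e(O_i)}{\sqrt n}\Big).$$

With $\Lambda_n=\prod_i(1+s(O_i)/\sqrt n)$, it follows for every $c>0$ that

$$\mathbf E_{Q_n}\delta_n\le c\alpha+\mathbf E_Q(\Lambda_n-c\Lambda_n')_+. \tag{13}$$

Both products are bounded in $L^2(Q^{\otimes n})$, and all their factors are positive with probability tending to one. Expanding the logarithms and using $s_1\perp a+e$, we get

$$(\Lambda_n,\Lambda_n')\overset D\to\big(\Lambda'e^{\sigma Z-\sigma^2/2},\ \Lambda'\big),$$

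where $\Lambda'$ is lognormal with mean one and $Z$ is an independent standard normal variable. For $c=e^{\sigma z_\alpha-\sigma^2/2}$, the right side of (13) therefore tends to

$$c\alpha+\mathbf E\big(e^{\sigma Z-\sigma^2/2}-c\big)_+=\Phi(\sigma-z_\alpha).$$

Conversely, suppose $\sigma>0$. Choose finitely many contrasts with linearly independent scores whose span approximates $s_1$. Then $\beta=\mathbf E_Q(\xi_1s(O_1))$ has length as close to $\sigma$ as we wish. The test rejecting when $\langle\beta,G_n\rangle>|\beta|z_\alpha$ is exact by Theorem 3(a). By Theorem 3(b) and Le Cam's third lemma, its power tends to $\Phi(|\beta|-z_\alpha)$. A diagonal choice of the lists attains the bound. This gives our last result.

**Theorem 6.** *Every sequence of exact tests of size $\alpha$ satisfies*

$$\limsup_{n\to\infty}\mathbf E_{Q_n}\delta_n\le\Phi(\sigma-z_\alpha),$$

*where $\sigma$ is the norm of the projection of $s$ onto the closed span of the covariance scores. For each $Q$ and $s$, the bound is attained by a sequence of exact tests based on $G_n$.*

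## 5 Concluding remarks

A complete column is not needed for exact inference about MCAR. Little's statistic has a counterpart that is exactly $\chi^2$ under all patterns and all distributions, and that has the same local power. The covariance approach of [1], once extended to functions of the observed variables, contains all the information available to exact tests, both for fixed and for local alternatives. The only alternatives lost are the pairwise consistent ones, and these can be detectable only when the patterns are cyclic.

The null distribution is exact at every sample size, but our power statements are asymptotic, and no simulations were carried out. The clipping in (6) is severe for samples of a few hundred rows, where a substantial loss of power should be expected. Better tuning, and the removal of the logarithm in Theorem 4, remain open.

## References

[1] D. Aleksić. A novel test of missing completely at random: $U$-statistics-based approach. arXiv:2310.19189.

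[2] D. Aleksić. Testing MCAR via covariances: extending the U-statistic framework to partially observed variables. arXiv:2501.05596.

[3] R. J. A. Little. A test of missing completely at random for multivariate data with missing values. *J. Amer. Statist. Assoc.* 83, 1988.

[4] M.-L. Spohn, J. Näf, L. Michel and N. Meinshausen. PKLM: a flexible MCAR test using classification. *Psychometrika*, 2025.

[5] J. Li and Y. Yu. A nonparametric test of missing completely at random for incomplete multivariate data. *Psychometrika* 80, 2015.

[6] T. B. Berrett and R. J. Samworth. Optimal nonparametric testing of Missing Completely At Random and its connections to compatibility. *Ann. Statist.* 51, 2023.

[7] A. Bordino and T. B. Berrett. Tests of Missing Completely At Random based on sample covariance matrices. arXiv:2401.05256.

[8] J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 2000.

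[9] D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

[10] A. Ramdas and D. Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

[11] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[12] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 1965.

[13] E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10, 1982.

[14] N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory Probab. Appl.* 7, 1962.

[15] H. G. Kellerer. Verteilungsfunktionen mit gegebenen Marginalverteilungen. *Z. Wahrsch. Verw. Gebiete* 3, 1964.

[16] S. Abramsky and A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. *New J. Phys.* 13, 2011.

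[17] J. Fan, Y. Liao and J. Yao. Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83, 2015.

[18] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.
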